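# The Optimal Budget for Probably Approximate Shapley Fairness in Games of Bounded Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

*Probably approximate Shapley fairness* (Zhou et al. 2023) asks that estimates of the *Shapley value* (SV) satisfy three fairness axioms with probability $1-\delta$, up to a relative tolerance $\epsilon_1$ and an absolute tolerance $\epsilon_2$. Its known guarantees come from making every estimate as accurate as the tolerance. We ask *whether fairness is cheaper when only a coarser accuracy $\gamma$ is needed*. For $n$-player games whose marginal contributions have variance at most a known $s^2$, we show that the optimal worst-case number of utility evaluations is
$$\Theta\Big(\min\Big\{\frac{ns^2\ln(n/\delta)}{\tau^2},\ \frac{n^2s^2\ln(1/\delta)}{\gamma^2}\Big\}\Big),\qquad \tau=\min\{\gamma,\ \epsilon_1\gamma+\epsilon_2\}.$$
This holds for every $\tau>0$, provided that $n$ is large, $\gamma\le s/100$, $\delta\le 1/10$, and $s/\gamma$ and $\ln(1/\delta)$ are polynomially bounded in $n$. The lower bound covers all estimators that query coalitions, including biased and adaptive ones. Thus fairness costs as much as estimating every SV to within $\tau$, until $\tau$ falls to about $\gamma/\sqrt n$. At that budget, all ties can be preserved exactly. For non-adaptive estimators, the budget keeps growing until it is cubic in $n$, up to logarithmic factors.

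## 1 Introduction

The *Shapley value* (SV) is a standard way to price training data, reward collaborating agents and attribute predictions to features. Let $N$ be a set of $n$ players, such as training examples, and let $v:2^N\to\mathbb R$ be a utility function. The SV of player $i$ is
$$\phi_i=\mathbb E_{\pi\sim U}[\sigma_i(\pi)],\qquad \sigma_i(\pi)=v(P_i^\pi\cup\{i\})-v(P_i^\pi),\tag{1}$$
where $U$ is the uniform distribution on permutations of $N$ and $P_i^\pi$ is the set of predecessors of $i$ in $\pi$. Each evaluation of $v$ may require training a model, so in practice one reports estimates $\varphi_i$ computed from a limited budget of evaluations.

Zhou et al. (2023) observed that such estimates lose the fairness properties that motivate the SV. They introduced *probably approximate Shapley fairness*, which relaxes the axioms by tolerances $\epsilon_1,\epsilon_2$ and a failure probability $\delta$. They guarantee it by bringing every $\varphi_i$ within the tolerance of $\phi_i$, using a budget of order $n^2/\delta$ for fixed tolerances. They suggest that quadratic growth in $n$ is necessary for dependent estimates, and they ask for a tight analysis and whether biased estimators can do better.

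The axioms mainly compare estimates with one another. A data market may accept that all prices are off by a few dollars, yet insist that two equally valuable sellers are paid the same to the cent. This raises the question: *(i) what budget does fairness need, when accuracy is required only to a coarser level $\gamma$?* We determine this budget up to a constant factor for games of bounded variance. There are two regimes. For moderate tolerances, relaxing the accuracy saves nothing. For small tolerances, the budget is quadratic in $n$ and does not depend on the tolerance at all.

Zhou et al. also advocate an equitable use of the budget, following the Pigou-Dalton principle. So we ask: *(ii) can the optimal budget be spread evenly over the players?* For small tolerances and fixed sampling distributions it cannot. An even split loses a factor of $n$, up to logarithms.

Our contributions, for marginal variances bounded by $s^2$ and in the parameter range of the abstract, are as follows:

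- We prove a lower bound for every estimator that queries coalitions (Proposition 1). It uses only accuracy and the symmetry axiom of Zhou et al.
- We match it with two biased estimators (Propositions 2 and 3). The second, *gap search*, with high probability preserves all ties and zeros exactly and reverses no pair.
- We determine the optimal non-adaptive budget up to logarithmic factors (Proposition 4), and deduce the cost of an even split (Corollary 2).

## 2 Preliminaries

**Fairness of SV estimates.** Fix $\epsilon_1,\epsilon_2\ge0$, not both zero, and put $e_i=\epsilon_1|\phi_i|+\epsilon_2$. The axioms of Zhou et al. (2023) require the following for all players $i\ne j$.

- **A1. Nullity.** If $\phi_i=0$, then $|\varphi_i|\le\epsilon_2$.
- **A2. Symmetry.** If $\phi_i=\phi_j$, then $|\varphi_i-\varphi_j|\le e_i+e_j$.
- **A3. Approximate desirability.** If $v(C\cup\{i\})\ge v(C\cup\{j\})$ for all $C\subseteq N\setminus\{i,j\}$, strictly for some $C$, then $\varphi_i-\varphi_j>-(e_i+e_j)$.

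Estimates are *$(\epsilon_1,\epsilon_2,\delta)$-Shapley fair* if A1–A3 hold jointly with probability at least $1-\delta$. The original A3 assumes strict inequality for every $C$; our results hold for both versions. The premise of A3 implies $\phi_i>\phi_j$, and hence $e_i+e_j>0$.

**Sampling-based estimation.** Monte Carlo estimation averages samples of $\sigma_i(\pi)$ (Castro, Gómez, and Tejada 2009), with error bounds under a known variance or range (Maleki et al. 2013). Later methods share each evaluation among all players (Kolpaczki et al. 2024; Musco and Witter 2025; Fumagalli et al. 2026). A lower bound must allow for this, so it cannot treat the players as separate sources of samples.

Our upper bounds use the *median of means* (see Lugosi and Mendelson 2019). For a variable of variance at most $s^2$, take $\lceil8\ln(1/\beta)\rceil$ independent averages of $\lceil4s^2/\eta^2\rceil$ samples each. Their median is within $\eta$ of the mean with probability at least $1-\beta$.

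**Lower bounds, ties and rankings.** Query lower bounds are known for approximating a power index (Bachrach et al. 2010), for relative error in supermodular games (Liben-Nowell et al. 2012), and for exact SVs under bounded interaction order (Uribarri and Matakos 2026). These concern accuracy alone.

The closest work on ties assumes separate sources of samples. Joseph et al. (2016) chain overlapping confidence intervals and show that meritocratic fairness in bandits forces a cubic dependence on the number of arms. Katariya, Tripathy, and Nowak (2019) search adaptively for the largest gap between means. Replicable estimation rounds at random thresholds (Impagliazzo et al. 2022), at a cost polynomial in the inverse probability of disagreement. We know of no earlier lower bound that separates the fairness tolerance from the accuracy of SV estimates.

## 3 The Budget Needed for Fair Shapley Value Estimates

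### 3.1 Fair and Accurate Estimators

The output $\boldsymbol\varphi=\mathbf 0$ satisfies A1–A3, so a budget is meaningful only together with an accuracy requirement. Let $\mathcal G(n,s)$ be the class of $n$-player games with $\mathbb V_{\pi\sim U}[\sigma_i(\pi)]\le s^2$ for every $i$.

**Definition 1 (Valid Estimator).** An *estimator with budget $m$* is a randomised algorithm that knows $n,s,\gamma,\epsilon_1,\epsilon_2,\delta$ and evaluates $v$ on at most $m$ adaptively chosen coalitions. It is *valid* if, for every $v\in\mathcal G(n,s)$, with probability at least $1-\delta$ its output satisfies A1–A3 and $\max_i|\varphi_i-\phi_i|\le\gamma$.

One marginal contribution costs two evaluations. On $\mathcal G(n,s)$, the analysis of Zhou et al. gives fairness with worst-case budget $O(n^2s^2/(\epsilon_2^2\delta))$. Their bound for independent estimates has the same order, since $1-(1-\delta)^{1/n}=\Theta(\delta/n)$ for $\delta\le1/2$.

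Define the *effective tolerance* $\tau$ and the budget $B$ by
$$\tau=\min\{\gamma,\ \epsilon_1\gamma+\epsilon_2\},\qquad B=\min\Big\{\frac{ns^2\ln(n/\delta)}{\tau^2},\ \frac{n^2s^2\ln(1/\delta)}{\gamma^2}\Big\}.$$
Since $2^n$ evaluations give the exact SVs, a lower bound needs some restriction on the parameters. We fix any constant $\kappa\ge1$ and assume, for a sufficiently large $n_0(\kappa)$, that
$$n\ge n_0(\kappa),\qquad sn^{-\kappa}\le\gamma\le s/100,\qquad \exp(-n^\kappa)\le\delta\le1/10.\tag{2}$$
The tolerances $\epsilon_1,\epsilon_2$ are not restricted.

### 3.2 A Lower Bound via Anchors and Probes

**Proposition 1.** Under (2), every valid estimator has budget $m\ge c_\kappa B$, where $c_\kappa>0$ depends only on $\kappa$. This remains true if A1 and A3 are dropped.

The proof (Appendices B.1 and B.2) has two parts. First, we hide an arbitrary vector of small SVs in a random game. In this game, each query supplies on average $O_\kappa(1/s^2)$ Fisher information *summed over all hidden values*, however the coalitions are chosen. Sharing evaluations among players therefore gains only a constant factor.

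Second, we choose the hidden values. *Anchors* have known SVs on a grid in $[0,10\gamma]$. Each *probe* is assigned a dyadic interval and is tied to the anchor at one of its two ends, chosen at random. Accuracy forces the anchors' estimates to rise across the grid. Wherever they rise by more than the tolerance allows, A2 forces the estimator to identify the correct end for every probe of that interval. A gradual rise requires many moderately hard decisions, which gives the first term of $B$. An abrupt rise requires one very hard decision, which gives the second. Probes at the intermediate scales exclude any cheaper compromise.

## 4 Fairness via Thresholding and Gap Search

### 4.1 Attaining the Optimal Budget

The first term of $B$ follows from a routine use of the median of means. Soft thresholding handles players whose SV is too small for the relative tolerance to help.

**Proposition 2.** For $\gamma\le s$ and $\delta\le1/2$, there is a valid non-adaptive estimator with budget $O(ns^2\ln(n/\delta)/\tau^2)$.

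For the second term, we round the SVs at cut points that lie in gaps between them. To find a cut point, gap search repeatedly halves an interval and keeps the side with fewer undecided players. Only these players are sampled again, as in sequential halving (Karnin, Koren, and Somekh 2013). The pseudo-code is in Appendix A.

**Proposition 3.** Let $\gamma\le s$ and $\delta\le1/2$. Gap search has budget $O(n^2s^2\ln(1/\delta)/\gamma^2)$. For every $v\in\mathcal G(n,s)$, with probability at least $1-\delta$ there is a non-decreasing function $\chi$ such that
$$\varphi_i=\chi(\phi_i)\ \text{ for all } i,\qquad \chi(0)=0,\qquad |\chi(x)-x|\le\gamma\ \text{ for all }x.$$
In particular, gap search is valid for all tolerances simultaneously.

Both proofs are in Appendix B.3. Running the cheaper of the two estimators matches Proposition 1.

**Corollary 1 (Optimal Budget).** Under (2), the smallest budget of a valid estimator is $\Theta_\kappa(B)$.

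*Remark.* The two terms of $B$ meet at
$$\tau^*=\gamma\sqrt{\frac{\ln(n/\delta)}{n\ln(1/\delta)}}.$$
For $\tau\ge\tau^*$, a valid estimator needs, up to a constant, enough budget to estimate every SV to within $\tau$. For $\tau\le\tau^*$, it needs enough to preserve every tie exactly. The quadratic growth anticipated by Zhou et al. is thus necessary for small tolerances, while for fixed $s,\tau,\delta$ the growth is $n\ln n$.

### 4.2 The Cost of an Even Split

An estimator is *non-adaptive* if it chooses all its coalitions, possibly at random, before seeing any utility. It may process the answers in any way.

**Proposition 4.** Assume (2) and put $\bar\tau=\max\{\tau,\gamma/n\}$. The smallest budget $m$ of a valid non-adaptive estimator satisfies
$$\frac{c_\kappa\, ns^2}{\bar\tau^2\ln^3n}\ \le\ m\ \le\ \frac{C\,ns^2\ln(n/\delta)}{\bar\tau^2},$$
where $C$ is a universal constant.

**Corollary 2.** Assume (2) and $\tau\le\gamma/n$. Suppose a valid estimator only evaluates marginal contributions $\sigma_i(\pi)$, with $\pi$ drawn independently from a fixed distribution $q_i$, and never evaluates more than $b$ of them for one player. It may choose the players adaptively. Then
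$$b\ge c_\kappa\, n^2s^2/(\gamma^2\ln^3n).$$

The proofs are in Appendix B.4. If each player is limited to a constant multiple of an even share, the total budget must be nearly cubic in $n$. For fixed $\delta$, an estimator of this kind with the optimal quadratic budget must sometimes spend an $\Omega_\kappa(1/\ln^3 n)$ fraction of it on a single player.

## 5 Discussion and Conclusion

For games of bounded variance and under (2), we have determined the budget for probably approximate Shapley fairness up to a constant factor in $n,s,\gamma,\epsilon_1,\epsilon_2$ and $\delta$. Biased estimators attain it. No proposal distribution, surrogate model or allocation rule can improve its order in the worst case.

The lower bounds use A2 as Zhou et al. state it, for players with equal SVs. They do not address the weaker requirement that only interchangeable players be treated alike. The hard games are not monotone, and narrower classes of games may be cheaper. Our estimators also need a known variance bound. An instance-optimal budget for unequal and unknown variances remains open.

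## A Algorithm Pseudo-code

Write $\mathrm{Est}(i,\eta,\beta)$ for a median-of-means estimate of $\phi_i$ from fresh uniform permutations, with error $\eta$ and failure probability $\beta$. For $\eta\le s$ and $\beta\le1/2$, it costs $O(s^2\ln(1/\beta)/\eta^2)$ evaluations.

**Algorithm 1: Gap Search**

1. Set $\omega=\gamma/3$ and compute $y_i=\mathrm{Est}(i,\omega,\delta/(2n))$ for all $i$.
2. For $a\in\mathbb Z$, let $A_a=\{i:4a\omega\le y_i<4(a+1)\omega\}$ and $I_a=((4a+1)\omega,\ (4a+3)\omega)$.
3. For each non-empty $A_a$, run $\mathrm{Split}(A_a,\ I_a,\ \delta|A_a|/(2n))$.
4. For $i\in A_a$, output $\varphi_i=4a\omega$ if $i$ is labelled *low*, and $\varphi_i=4(a+1)\omega$ if it is labelled *high*.

**Procedure** $\mathrm{Split}(A,I,\beta)$

Set $j_0=\lfloor\log_2|A|\rfloor+1$. For $j=j_0,j_0-1,\dots,1$:

1. Write $I=(x^-,x^+)$, with midpoint $c$ and length $\lambda_j$. Set $\eta_j=\lambda_j/(8j^2)$.
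2. Compute $\mathrm{Est}(i,\eta_j,\beta8^{-j})$ for each $i\in A$. Let $A^-$ contain the players with estimate at most $c$, and let $A^+=A\setminus A^-$.
3. If $|A^-|\le|A^+|$, label $A^+$ high, and set $A\leftarrow A^-$ and $I\leftarrow(x^-,c-\eta_j)$. Otherwise label $A^-$ low, and set $A\leftarrow A^+$ and $I\leftarrow(c+\eta_j,x^+)$.

## B Proofs and Derivations

For vectors, matrices and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the entrywise Euclidean inner product and norm. The nuclear norm is $\|\cdot\|_*$. We use three standard facts (Hoeffding 1963; Boucheron, Lugosi, and Massart 2013).

- A hypergeometric count from $d$ draws deviates from its mean by at least $y$ with probability at most $2e^{-2y^2/d}$.
- A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $y$ with probability at most $e^{-y^2/(2\lambda^2)}$.
- For probability measures $P,P'$, an event $E$ and $y\ge0$,
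$$\mathrm{KL}(P\|P')\ge P(E)\ln(1+y)-yP'(E).\tag{3}$$
This follows from $\mathrm{KL}(P\|P')\ge\mathbb E_Pf-\ln\mathbb E_{P'}e^f$ with $f=\ln(1+y)\mathbf 1_E$.

### B.1 From Coalition Queries to Gaussian Measurements

A *measurement procedure* for an unknown $\theta\in\mathbb R^k$ adaptively chooses a bounded number of vectors $h_1,h_2,\dots\in\mathbb R^k$. For each, it observes $\langle h_a,\theta\rangle$ plus fresh standard Gaussian noise. It then outputs $\boldsymbol\varphi\in\mathbb R^k$. This is the adaptive sensing model of Arias-Castro, Candès, and Davenport (2013).

Put $J_i=\sum_ah_{a,i}^2$. The procedure has *energy* $\mathcal E$ if $\sum_iJ_i\le\mathcal E$ on every run. Let $P_\theta$ be the law of its transcript, including its random seed. If $\theta$ and $\theta'$ differ only in coordinate $i$, and there by $\lambda$, the chain rule gives
$$\mathrm{KL}(P_\theta\|P_{\theta'})=\tfrac12\lambda^2\,\mathbb E_\theta[J_i].\tag{4}$$

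From now on, set
$$K=\lceil3\kappa\rceil+3,\qquad D=K+1,\qquad k=\lfloor n/3\rfloor,\qquad H=10\gamma.$$
Under (2), we have $H\le s/10$ and $\ln(n/\delta)\le n^K$. Both of our lower bounds are at most $n^K$ when $c_\kappa\le1$, so it suffices to consider budgets $m\le n^K$.

**Lemma 1.** Assume (2), and suppose an estimator with budget $m\le n^K$ is valid, possibly with A1 and A3 dropped. Then there is a measurement procedure with energy $\mathcal E=3600Dm/s^2$ and the following property. For every $\theta\in[0,H]^k$ and every positive integer $Q\le\max\{1,\gamma/(10\tau)\}$, with probability at least $1-2\delta$,
$$\|\boldsymbol\varphi-\theta\|_\infty\le\gamma,\qquad\text{and}\qquad|\varphi_i-\varphi_j|\le2\gamma/Q\ \text{ whenever }\theta_i=\theta_j.\tag{5}$$

*Proof.* Divide the players into *main* players $1,\dots,k$, their *mirrors* $1',\dots,k'$, and a set $Z$ of $r=n-2k\ge n/3$ further players.

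**Step 1: features of subsets of $Z$.** Call $z\subseteq Z$ *balanced* if $r/4\le|z|\le3r/4$. For $i\notin Z$, the set $P_i^\pi\cap Z$ has uniform size in $\{0,\dots,r\}$ and is uniform given its size. It is balanced with some probability $\ell\ge1/3$. Let $\mu$ be its law conditional on being balanced.

For balanced $z$, put $p=|z|/r$ and
$$u(z)=\frac{\mathbf 1_z-p\mathbf 1}{\sqrt{rp(1-p)}},\qquad\psi(z)=u(z)^{\otimes D},\qquad\Psi(z)=\psi(z)\psi(z)^\top.$$
Both $u(z)$ and $\psi(z)$ are unit vectors, and $\langle\Psi(z),\Psi(z')\rangle=\langle u(z),u(z')\rangle^{2D}\ge0$. Let $\rho=\mathbb E_\mu\Psi$. Define $F(z)=\Psi(z)-\rho$ for balanced $z$, and $F(z)=0$ otherwise. Then $\|F(z)\|^2\le2$.

If $z$ and $z\cup\{j\}$ are balanced and $j\notin z$, direct calculation gives
$$\langle u(z),u(z\cup\{j\})\rangle^2=\Big(1-\frac1{|z|+1}\Big)\Big(1-\frac1{r-|z|}\Big)\ge1-\frac8r.$$
For such a pair, therefore,
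$$\|F(z\cup\{j\})-F(z)\|^2\le2-2(1-8/r)^D\le16D/r.\tag{6}$$

Next fix a balanced $z$, and draw $z'$ uniformly among the sets of a given balanced size. Then $\langle u(z),u(z')\rangle$ is a centred hypergeometric count divided by a number that is at least $3r/16$. Hence
$$\Pr\big[\langle u(z),u(z')\rangle^2\ge y\big]\le2e^{-3ry/32}.$$
Integrating this tail gives
$$\mathbb E_{z'\sim\mu}\langle\Psi(z),\Psi(z')\rangle\le\beta:=2(11D/r)^D\le\frac1{160n^K},\tag{7}$$
where the last inequality holds for $n\ge n_0(\kappa)$. In particular, $\|\rho\|^2\le\beta$.

The second-moment operator of $\Psi$ under $\mu$ has the same non-zero eigenvalues as the matrix with entries $\langle\Psi(z),\Psi(z')\rangle\mu(z')$. That matrix is non-negative and has row sums at most $\beta$. Centring can only reduce a second moment, so every matrix $X$ satisfies
$$\mathbb E_\mu\langle X,F(z)\rangle^2\le\beta\|X\|^2.\tag{8}$$

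**Step 2: the game.** Let $G=(G_1,\dots,G_k)$ consist of matrices with independent standard Gaussian entries, and put $\eta=s/(30\sqrt D)$. Define
$$g_i(z)=\ell^{-1}\big(\theta_i\mathbf 1[z\text{ balanced}]+\eta\langle G_i,F(z)\rangle\big),$$
$$x_i(S)=\mathbf 1[i\in S]-\mathbf 1[i'\in S],\qquad v(S)=\sum_{i=1}^kx_i(S)\,g_i(S\cap Z).$$
A main player has $\sigma_i(\pi)=g_i(P_i^\pi\cap Z)$. Since $\mathbb E_\mu F=0$, we have $\phi_i=\theta_i$ *exactly*, for every $G$.

**Step 3: the variances.** We show that $v\in\mathcal G(n,s)$ with probability at least $1-\delta$.

For a main player $i$ or its mirror, the root mean square of the marginal contribution is at most $3H+3\eta M_i(G)$, where
$$M_i(G)^2=\mathbb E_\mu\langle G_i,F(z)\rangle^2.$$
We have $\mathbb E_GM_i^2\le2$, and $M_i(G)\le\sqrt\beta\,\|G\|$ by (8).

Now let $j\in Z$ and $z=P_j^\pi\cap Z$. Exchanging $i$ and $i'$ in $\pi$ preserves $z$, reverses the sign of $x_i(P_j^\pi)$, and leaves the other coordinates of $x(P_j^\pi)$ unchanged. So the cross terms in $\mathbb E[\sigma_j^2]$ vanish, and
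$$\mathbb E_\pi[\sigma_j^2]\le\sum_{i=1}^k\mathbb E_z\big(g_i(z\cup\{j\})-g_i(z)\big)^2.$$
Exactly one of $z$ and $z\cup\{j\}$ is balanced with probability $2/r$. Since $k\le r$, the triangle inequality bounds the root mean square of $\sigma_j$ by $5H+3\eta M_j(G)$, where
$$M_j(G)^2=\sum_{i=1}^k\mathbb E_z\langle G_i,F(z\cup\{j\})-F(z)\rangle^2.$$
By (6), $\mathbb E_GM_j^2\le k(16D/r+4/r)\le20D$.

On balanced sets, the laws of $z$ and of $z\cup\{j\}$ are each at most $5\mu$. Indeed, at a set of size $d$, their ratios to $\ell\mu$ are at most $(r+1)/(r-d)$ and $(r+1)/d$, respectively. So (8) gives $M_j(G)\le\sqrt{20\beta}\,\|G\|$.

Each of these $k+r\le n$ functions $M$ is thus a $\sqrt{20\beta}$-Lipschitz seminorm with mean at most $\sqrt{20D}\le5\sqrt D-1/2$. By Gaussian concentration and (7), it exceeds $5\sqrt D$ with probability at most $e^{-1/(160\beta)}\le\delta/n$. If none does, every marginal contribution has root mean square at most $5H+15\eta\sqrt D\le s$.

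**Step 4: a bound for any $m$ queries.** This step uses a vector-valued, centred form of an inequality of Vybíral (2020) for squared kernels; see also Khare (2021). We prove the form we need.

Queries whose intersection with $Z$ is not balanced return zero, so we discard them. For each remaining query $S_t$, write $x^t=x(S_t)$, $z_t=S_t\cap Z$ and $w_t=x^t\otimes F(z_t)$. Then
$$\ell\,v(S_t)=\langle x^t,\theta\rangle+\eta\langle G,w_t\rangle.\tag{9}$$
We claim that, for all vectors $c_t\in\mathbb R^k$, the matrix $C=\sum_tc_t(x^t)^\top$ satisfies
$$\|C\|_*\le2\sqrt m\,\Big\|\sum_tc_t\otimes w_t\Big\|.\tag{10}$$
To see this, let $A=\sum_tc_t(x^t)^\top\otimes\Psi(z_t)$, which has rank at most $m$. Choose an orthogonal matrix $O$ with $\operatorname{tr}(OC)=\|C\|_*$. Since $\operatorname{tr}\Psi(z_t)=1$,
$$\|C\|_*=\operatorname{tr}\big((O\otimes I)A\big)\le\|A\|_*\le\sqrt m\,\|A\|\le\sqrt m\,\|A-C\otimes\rho\|+\sqrt{m\beta}\,\|C\|.$$
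Here $m\beta\le1/4$, $\|C\|\le\|C\|_*$ and $\|A-C\otimes\rho\|=\|\sum_tc_t\otimes w_t\|$. Rearranging proves (10).

Taking all $c_t$ parallel in (10) shows that every linear relation among the $w_t$ also holds among the $x^t$. Hence $w_t\mapsto x^t$ extends to a linear map $R$ on the span of the $w_t$. Let $\hat w_a=\sum_t\alpha_{at}w_t$ be the Gram–Schmidt basis of this span, formed in query order, and put $\hat x_a=R\hat w_a$.

Apply (10) with $c_t=\sum_a\alpha_{at}\hat x_a$. Then $C=\sum_a\hat x_a\hat x_a^\top$ has nuclear norm $\sum_a\|\hat x_a\|^2$. Also, $\sum_tc_t\otimes w_t=\sum_a\hat x_a\otimes\hat w_a$ has squared norm $\sum_a\|\hat x_a\|^2$. We conclude that
$$\sum_a\|\hat x_a\|^2\le4m.\tag{11}$$

**Step 5: simulation.** Run the estimator on the random game. If $w_t$ lies in the span of the earlier vectors, then by (9) its answer is the corresponding linear combination of earlier answers. Otherwise it adds a basis vector $\hat w_a$, and given the past, its answer is equivalent to
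$$\langle\hat x_a/\eta,\ \theta\rangle+\langle G,\hat w_a\rangle.$$
The vectors $\hat x_a$ and $\hat w_a$ are determined by the seed and the earlier answers, and $\hat w_a$ is a unit vector orthogonal to the earlier basis vectors. So $\langle G,\hat w_a\rangle$ is standard Gaussian given the past.

A measurement procedure with $h_a=\hat x_a/\eta$ therefore reproduces the law of the estimator's output on the main players. By (11), it has energy $4m/\eta^2=3600Dm/s^2$.

By Steps 2 and 3, this output satisfies accuracy and A2 with respect to $\theta$ with probability at least $1-2\delta$. If $Q=1$, accuracy implies (5). If $Q>1$, then $\tau=\epsilon_1\gamma+\epsilon_2$, and A2 bounds the difference between tied coordinates by $2(\epsilon_1H+\epsilon_2)\le20\tau\le2\gamma/Q$. ∎

### B.2 Proof of Proposition 1

We bound the energy of the procedure in Lemma 1. Let $L$ be the power of two with $k/16<L\le k/8$. Let $Q$ be the largest power of two not exceeding $\max\{1,\min\{\gamma/(10\tau),L\}\}$. Put $\Delta=2\gamma/Q$, and call a run *successful* if (5) holds.

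**Step 1: anchors and probes.** Fix $L+1$ coordinates of $\theta$, the *anchors*, at $0,H/L,2H/L,\dots,H$. For each *scale* $x\in\{1,2,4,\dots,L/Q\}$, divide $[0,H]$ into $Qx$ equal intervals. Assign to each such interval
$$\Big\lceil\frac{k}{8Qx^{3/2}}\Big\rceil$$
further coordinates, its *probes*. The total number of coordinates used is at most
$$L+1+2L+\frac k8\sum_xx^{-1/2}\le\frac{3k}8+1+\frac{7k}{16}\le k.$$
Set the unused coordinates to zero. For each probe $i$, an independent uniform bit $b_i$ decides whether $\theta_i$ is the left or the right endpoint of its interval. A probe at scale $x$ has *weight* $W_i=(Qx)^2$, so its interval has squared length $H^2/W_i$.

The *rise* of an interval is the output at its right anchor minus the output at its left anchor. The interval is *steep* if its rise exceeds $2\Delta$. Let $\mathcal R$ be the set of probes of steep intervals. For $i\in\mathcal R$, guess $b_i$ by choosing the endpoint whose anchor's output is closer to $\varphi_i$, breaking ties to the left.

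The set $\mathcal R$ and the guesses depend only on the transcript. On a successful run all the guesses are correct, because each probe's output is within $\Delta$ of that of the anchor it is tied to.

**Step 2: the cost of correct guesses.** We use a change of measure, as in lower bounds for bandits (Kaufmann, Cappé, and Garivier 2016). Let $P$ be the joint law of the bits and the transcript. Let $P^i$ be the law obtained by flipping $b_i$ after the transcript has been generated. By (4),
$$W_i\,\mathrm{KL}(P\|P^i)=\tfrac12H^2\,\mathbb E[J_i].$$
Let $E_i$ be the event that $i\in\mathcal R$ and all guesses are correct. Then $P^i(E_i)$ is the $P$-probability that $i\in\mathcal R$ and $i$ is the only probe guessed wrongly. These last events are disjoint for different $i$, and each implies failure. Hence
$$\sum_iP^i(E_i)\le2\delta.\tag{12}$$

Define
$$\Lambda=\ln\Big(1+\frac1{4\delta}\Big)\ge1,\qquad T=\min\Big\{L^2\Lambda,\ \frac{kQ^2}{32}\ln\Big(1+\frac k{128\delta}\Big)\Big\},\qquad Y=\frac T{4\delta},$$
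and let $f(W)=W\ln(1+Y/W)$, which is increasing in $W$. Apply (3) to $E_i$ with $y=Y/W_i$, multiply by $W_i$, and sum over the probes. By (12),
$$\tfrac12H^2\mathcal E\ \ge\ \mathbb E\Big[\mathbf 1[\text{success}]\sum_{i\in\mathcal R}f(W_i)\Big]-\frac T2.\tag{13}$$

**Step 3: every successful run has $\sum_{i\in\mathcal R}f(W_i)\ge T$.** If some probe in $\mathcal R$ has weight at least $T/\Lambda$, it alone contributes at least
$$f(T/\Lambda)=\frac T\Lambda\ln\Big(1+\frac\Lambda{4\delta}\Big)\ge T.$$

Otherwise every steep interval has $(Qx)^2<T/\Lambda\le L^2$. In particular, no interval at the finest scale is steep. Start from the $Q$ intervals at scale $1$, and bisect steep intervals until none is left. If this takes $d$ bisections, we obtain a partition of $[0,H]$ into $Q+d$ intervals, each with rise at most $2\Delta$. By accuracy, the total rise is at least $H-2\gamma=4Q\Delta$. Hence $d\ge Q$, so there are at least $Q$ steep intervals.

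The probes of a steep interval at scale $x$ contribute at least
$$\frac{kQ}8\sqrt x\;\Lambda_x,\qquad\text{where }\Lambda_x=\ln\Big(1+\frac Y{Q^2x^2}\Big)\ge\ln\Big(1+\frac{\Lambda}{4\delta}\Big)\ge1.$$
It suffices to show that this contribution is at least $T/Q$. If $T<kQ^2/32$, this is immediate. If $T\ge kQ^2/32$, then $Y/Q^2\ge k/(128\delta)$, and so
$$\ln\Big(1+\frac k{128\delta}\Big)\le\Lambda_x+2\ln x\le(1+2\ln x)\Lambda_x\le4\sqrt x\,\Lambda_x.$$
The contribution is then at least $\frac{kQ}{32}\ln\big(1+\frac k{128\delta}\big)\ge T/Q$.

**Step 4: conclusion.** By (13) and Step 3,
$$\tfrac12H^2\mathcal E\ge(1-2\delta)T-T/2\ge3T/10.$$
We have $L=\Omega(n)$, $\Lambda\ge\frac12\ln(1/\delta)$ and $\ln(1+k/(128\delta))=\Omega(\ln(n/\delta))$. If $Q=L$, both terms defining $T$ are $\Omega(n^2\ln(1/\delta))$. If $Q<L$, the maximality of $Q$ gives $Q>\gamma/(20\tau)$. In both cases $T=\Omega(\gamma^2B/s^2)$. Substituting $H=10\gamma$ and $\mathcal E=3600Dm/s^2$ gives $m=\Omega(B/D)$. ∎

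### B.3 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Compute $y_i=\mathrm{Est}(i,\tau/8,\delta/n)$ and output
$$\varphi_i=\operatorname{sign}(y_i)\max\{|y_i|-\gamma/2,\ 0\}.$$
The budget is as stated. With probability at least $1-\delta$, every $y_i$ is within $\tau/8\le\gamma/8$ of $\phi_i$. Then $|\varphi_i-\phi_i|\le\gamma$ for all $i$. Moreover, $\varphi_i=0$ whenever $|\phi_i|\le\gamma/4$, which gives A1.

Consider a pair with $\phi_i\ge\phi_j$. If both SVs lie in $[-\gamma/4,\gamma/4]$, both outputs are zero, and A2 and A3 hold for the pair. Otherwise $e_i+e_j>\tau/4$. Soft thresholding is non-decreasing and $1$-Lipschitz, so
$$\varphi_i-\varphi_j\ge-\tau/4>-(e_i+e_j).$$
This gives A3. Applying it in both directions to a tied pair gives A2. ∎

*Proof of Proposition 3.* We first analyse $\mathrm{Split}(A,I,\beta)$ when $I$ has length $2\omega$ and $\beta\le1/2$.

Each round at least halves the number of unlabelled players. So fewer than $2^j$ players enter round $j$, and none remains at the end. The interval lengths satisfy $\lambda_{j-1}=\frac12\lambda_j\big(1-\frac1{4j^2}\big)$. Since $\sum_j\frac1{4j^2}<\frac12$, we have $\lambda_j\ge\omega2^{j-j_0}$. As $2^{j_0}\le2|A|$, the cost on every run is
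$$O\Big(\sum_{j=1}^{j_0}2^j\cdot\frac{s^2j^44^{j_0-j}}{\omega^2}\cdot\big(j+\ln(1/\beta)\big)\Big)=O\Big(\frac{|A|^2s^2\ln(1/\beta)}{\omega^2}\Big).$$
All its estimates meet their error bounds except with probability $\sum_j2^j\beta8^{-j}\le\beta$. In that case, a player labelled low has an SV at most the left endpoint of the next interval. A player labelled high has an SV at least its right endpoint. The intervals are nested, open and non-empty, so any point of the final interval strictly separates the low SVs from the high SVs.

The total cost of gap search follows from
$$\sum_a|A_a|^2\ln\frac{2n}{\delta|A_a|}\le n^2\ln\frac2\delta+\sum_a|A_a|^2\frac n{|A_a|}=n^2\Big(1+\ln\frac2\delta\Big),$$
where the sums run over non-empty groups. The initial estimates cost $O(ns^2\ln(n/\delta)/\gamma^2)$, which is within the stated budget. The total failure probability is at most $\delta/2+\sum_a\delta|A_a|/(2n)=\delta$.

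Suppose no estimate fails. Choose a separating point $c_a\in I_a$ for each non-empty $A_a$, and any $c_a\in I_a$ for the other $a$. Define $\chi(x)=4a\omega$ on $(c_{a-1},c_a]$. Then $\chi$ is non-decreasing, $\chi(0)=0$ and $|\chi(x)-x|\le3\omega=\gamma$. Each $i\in A_a$ satisfies
$$c_{a-1}<(4a-1)\omega\le\phi_i\le(4a+5)\omega<c_{a+1},$$
and its label records on which side of $c_a$ its SV lies. Hence $\varphi_i=\chi(\phi_i)$.

A1 and A2 follow at once. Under the premise of A3, we have $\varphi_i-\varphi_j\ge0>-(e_i+e_j)$. ∎

### B.4 Proofs of Proposition 4 and Corollary 2

*Proof of Proposition 4.* For the upper bound, use Proposition 2 when $\tau\ge\gamma/n$. Otherwise, draw in advance as many samples for each player as gap search can use in total, and run gap search on these samples. This costs $O(n^3s^2\ln(1/\delta)/\gamma^2)$.

For the lower bound, apply Lemma 1 to a non-adaptive estimator. The measurement vectors then depend only on the seed. Call coordinate $i$ *starved* if $J_i\le2\mathcal E/k$. At least half of the coordinates are starved. Put
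$$p=\lceil\log_2(10k)\rceil,\qquad Q=\max\Big\{1,\ \Big\lfloor\min\Big\{\frac\gamma{10\tau},\frac k{3p}\Big\}\Big\rfloor\Big\},\qquad\Delta=\frac{2\gamma}Q.$$

Use the construction of Appendix B.2 with a single scale: $Q$ intervals, $Q+1$ anchors and $p$ probes per interval. This needs at most $3Qp\le k$ coordinates. Assign these roles to the coordinates uniformly at random, independently of the seed, and include the assignment in the transcript. With probability at least $1-Q2^{-p}\ge9/10$, every interval has a starved probe. On a successful run some interval is steep, because the total rise is at least $4Q\Delta$.

Now let $\mathcal R$ consist of the *starved* probes of steep intervals. Index the probes by their roles, and define the guesses, $E_i$ and $P^i$ as before. Then (12) still holds, and
$$\sum_iP(E_i)\ge9/10-2\delta\ge7/10.$$

Put $\zeta=2\mathcal EH^2/(kQ^2)$, and suppose $\zeta\le1$. Given the seed, the assignment and the bits, $\ln(dP/dP^i)$ is Gaussian under $P$ with variance $\nu=J_iH^2/Q^2$ and mean $\nu/2$. For a starved probe $\nu\le\zeta$, so this variable exceeds $1$ with probability at most $e^{-1/(8\zeta)}$. Therefore
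$$P(E_i)\le e\,P^i(E_i)+e^{-1/(8\zeta)}.$$
Summing over the probes and using (12) gives $7/10\le e/5+k\,e^{-1/(8\zeta)}$. Hence $\zeta\ge1/(8\ln(7k))$, and this also holds when $\zeta>1$. We obtain
$$\mathcal E\ge\frac{kQ^2}{16H^2\ln(7k)}.$$
Since $Q=\Omega(\gamma/(\bar\tau\ln n))$, substituting for $H$ and $\mathcal E$ proves the lower bound. ∎

*Proof of Corollary 2.* For each player $i$, draw $b$ permutations from $q_i$ in advance and evaluate their marginal contributions. Running the estimator on these samples gives a valid non-adaptive estimator with budget $2nb$. Now apply Proposition 4 with $\bar\tau=\gamma/n$. ∎
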